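# Optimal Learning Rates for Deep ReLU Nets without Product Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Yu, Lin and Zhou proved that empirical risk minimization on deep ReLU nets learns an $r$-smooth function of $d^*$ sparse polynomials from $m$ samples at the rate $m^{-2r/(2r+d^*)}\log m$. Their proof multiplies numbers inside the net and balances the depth of each multiplication against its number of parameters. We give a short, self-contained proof with neither step. One four-layer gate, which counts the level sets containing its input, approximates any given Lipschitz function using only four distinct nonzero weights. Two applications of this gate produce the required net. With free parameters counted as in the original paper, we recover the full theorem and show that eight layers suffice for every smoothness, dimension and degree.

## 1. Introduction

A learning scheme can avoid the curse of dimensionality when the target depends on its input through a few features. To prove that deep nets exploit such features, one needs a class of nets that approximates every admissible target and has small capacity. Han, Yu, Lin and Zhou [5] did this for smooth functions of sparse polynomials. Their main result [5, Theorem 4] is an almost optimal learning rate for empirical risk minimization (ERM) on a structure whose existence is asserted in [5, Theorem 3].

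Their construction follows the standard route to high smoothness, opened by Yarotsky [14]. Composed sawtooth functions approximate the square, squares give a "product gate", chains of product gates give monomials, and monomials give local Taylor polynomials. Petersen and Voigtlaender [10] obtained a product gate whose depth does not depend on the accuracy. The paper [5] imports that gate and carries its depth-parameter trade-off through every later step.

Approximate multiplication also underlies the regression results of Schmidt-Hieber [11] and Nakada and Imaizumi [9], and it remains part of Nagler's recent construction [8], which simplifies many standard components. The ReLU constructions that we know to avoid sawtooth functions restrict the smoothness. Mao, Shi and Zhou [7] treat one polynomial feature with $r\le1$, and Yang and Zhou [13] treat shallow nets with $r<(d+3)/2$.

Our purpose is to remove this chain from the proof. In [5], a shared weight counts as one parameter, and the width affects the capacity only through its logarithm. A function known in advance can therefore be stored in the pattern of connections, at the cost of four parameters. Only Lipschitz continuity is needed for this, so products require no special treatment. Table I compares the two proofs.

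**Table I. Comparison of the proofs**

| | [5] | This paper |
|---|---|---|
| Gates | sawtooth, square, product, iterated product | level-set gate |
| Layers needed | $(2\tilde L+8)(d^*+s+\jmath)+4$ | $8$ |
| Condition on $\tilde L$ | above a critical value | none |
| Width | polynomial in $m$ | polynomial in $m$, of higher degree |
| Imported results | product gate, covering bound, oracle inequality | none |

We keep the usual local Taylor expansion and the usual covering argument. Section 2 fixes the model. Sections 3 and 4 treat single and composite features, Section 5 gives the learning rate, and Section 6 discusses the scope of the argument. The proofs are in the appendices.

## 2. Deep Nets and Free Parameters

Let $\mathbb I^d=[-1,1]^d$ and $\sigma(t)=\max\{t,0\}$. Write $\pi_M$ for truncation to $[-M,M]$. Both $\sigma$ and $\pi_M$ act on vectors coordinatewise. A ReLU net with $L$ layers is a function
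$$
h(x)=\vec a\cdot\vec h_L(x),\qquad \vec h_\ell(x)=\sigma\big(W_\ell\vec h_{\ell-1}(x)+\vec b_\ell\big)\in\mathbb R^{d_\ell},\qquad \vec h_0(x)=x .
$$
Its *entries* are those of the $W_\ell$, the $\vec b_\ell$ and $\vec a$. Its *width* is $D_{\max}=\max_{0\le\ell\le L}d_\ell$, where $d_0=d$.

A *structure* $S$ with $n'$ *free parameters* prescribes $d_1,\dots,d_L$ and declares each entry either fixed or equal to one of $n'$ variables. We denote by $\mathcal H(S,\mathcal R)$ the set of nets with this structure whose entries all lie in $[-\mathcal R,\mathcal R]$.

This is the count by sparse connections and weight sharing of [5, Section 2]. The proof in [5] depends on it as well: each Taylor term there has its own copy of the product gate, and the parameters of all copies are counted once. Although fixed entries are free under this definition, the only fixed entries of our eight-layer structure will be zeros.

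## 3. Extracting a Single Feature

Lipschitz constants refer to the maximum norm. The following *level-set gate* is the only building block we need. It is constructed in Appendix A.

**Lemma 1.** *Let $F:\mathbb I^p\to[-1,1]$ be $\lambda$-Lipschitz with $\lambda\ge1$, and let $K\in\mathbb N$. There is a net $\langle F\rangle$ with four layers, width at most $(8K)^p$ and entries in $\{0,1,-1,2,1/K\}$ such that*
$$
|\langle F\rangle(x)-F(\pi_1x)|\le 3\lambda/K,\qquad x\in[-2,2]^p .
$$
*Each neuron of its first layer is $\sigma(1)$ or some $\sigma(x_i+2)$, and each outer weight is $1/K$ or $-1$.*

The gate writes $F+1$ as a sum of approximate indicators of level sets, each described by small cubes. Forming regions from cubes in successive layers is an old idea; see Lippmann [6]. Nets with a finite set of weights were studied by Beknazaryan [1], using product gates and logarithmic depth. What matters here is that neither the depth nor the number of distinct entries depends on $F$ or on the accuracy.

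## 4. Extracting Composite Features

Let $r=s+v$ with $s\in\mathbb N_0$ and $0<v\le1$, and put $\tau=\min\{r,1\}$. A function is *$(r,c_0)$-smooth* if it is $s$ times differentiable and its partial derivatives of order $s$ are Hölder continuous with exponent $v$ and constant $c_0$ in the Euclidean norm.

**Assumption 1.** Let $d^*,\mu,\jmath\in\mathbb N$ with $d^*\le d$. The target is $f^*=g(P_1,\dots,P_{d^*})$, where $g$ is $(r,c_0)$-smooth on $\mathbb I^{d^*}$. Each $P_k:\mathbb I^d\to[-1,1]$ is a polynomial of degree at most $\jmath$ with at most $\mu$ nonzero coefficients, all in $[-1/2,1/2]$.

The condition on the range only says that the composition is defined. In [5] the $P_k$ also depend on disjoint groups of variables, which we do not need. We write $B=\max_{|\beta|\le s}\|\partial^\beta g\|_\infty/\beta!$.

**Theorem 1.** *For $0<\varepsilon\le1$ there is a structure $S_\varepsilon$, depending only on $\varepsilon,r,d,d^*,\mu,\jmath$, with eight layers, width at most $(2\mu\jmath/\varepsilon)^{c_1}$ and at most*
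$$
6\binom{s+d^*}{s}\varepsilon^{-d^*/r}+\mu d^* \tag{1}
$$
*free parameters, such that every $f^*$ satisfying Assumption 1 admits $h\in\mathcal H(S_\varepsilon,\max\{3,B\})$ with*
$$
\|f^*-h\|_{L^\infty(\mathbb I^d)}\le c_2\varepsilon .
$$
*Here $c_1$ depends only on $r,d$, and $c_2$ only on $r,d^*,c_0,B$.*

Appendix B contains the proof. The structure meets all the requirements of [5, Theorem 3]. That theorem allows at least $24$ layers and a parameter bound of at least $\max\{3,B\}$. Its parameter count is (1) with $8d^*+5$ in place of $6$, plus two trade-off terms.

Replacing the elements of a dictionary by subnetworks is a familiar method [2]. We also feed target-dependent numbers into a target-independent subnetwork, as Shen, Yang and Zhang [12] do with bit extraction. Here one such number selects both a monomial and its coefficient, by linear interpolation. As a result, $S_\varepsilon$ does not depend on which monomials occur in the $P_k$.

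Hidden neurons are nonnegative, so inserting fixed identity layers after a hidden layer does not change the function computed. For $\mathcal R\ge1$, the class $\mathcal H(S_\varepsilon,\mathcal R)$ is thus also realized at every depth $L\ge8$.

## 5. Generalization Capability

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathbb I^d\times[-M,M]$. Put $f_\rho(x)=\mathbb E[y\mid x]$ and $\mathcal E(f)=\mathbb E(f(x)-y)^2$. Given a class $\mathcal H$, let
$$
f_D\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 . \tag{2}
$$
For our classes a minimizer exists by compactness.

**Theorem 2.** *Let $m\ge2$, $0<\delta<1$, $C_1\ge1$, $n=\lfloor C_1m^{d^*/(2r+d^*)}\rfloor$ and $\varepsilon=n^{-r/d^*}$. Suppose that $f_\rho$ satisfies Assumption 1 with $\mu\le n$. Let $\mathcal R\ge\max\{3,B\}$ and $\mathcal H=\mathcal H(S_\varepsilon,\mathcal R)$, realized at any depth $L\ge8$. Then, with probability at least $1-\delta$,*
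$$
\mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\le C\,m^{-\frac{2r}{2r+d^*}}\log(m\jmath\mathcal R)+\frac Cm\log\frac2\delta , \tag{3}
$$
*where $C$ depends only on $r,d,c_0,B,M,C_1$.*

The depth and parameter bound chosen in [5] give the main theorem of that paper.

**Corollary 1** (cf. [5, Theorem 4]). *In Theorem 2, let $\theta>0$, let $\tilde L>(2\theta)^{-1}$ be an integer, and assume $\mu\jmath\le n^{(\tau d^*+\theta)/(d^*\tau\theta)}$. Fix any $\gamma\ge0$ and take*
$$
L=(2\tilde L+8)(d^*+s+\jmath)+4,
$$
$$
\mathcal R=\max\big\{B,\ 3\varepsilon^{-1/r},\ (d^*+s)^\gamma\varepsilon^{-(r+d^*)\gamma/r},\ (\mu\jmath)^\gamma\varepsilon^{-\gamma/\tau}\big\}.
$$
*Then, with probability at least $1-\delta$,*
$$
\mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\le C_2\,\tilde L\,m^{-\frac{2r}{2r+d^*}}\log m\,\log\frac3\delta ,
$$
*where $C_2$ depends only on $r,d,c_0,B,M,C_1,\gamma$.*

Both results are proved in Appendix C. The statement in [5] has $\tilde L^2$ in place of $\tilde L$, takes the value of $\gamma$ that its product gate requires, and assumes in addition that $\theta\le\min\{d^*/(d^*+r),\,d^*\tau/r\}$.

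As in the proof in [5], the structure has at most $C'n$ free parameters, with $C'$ depending only on $r$ and $d^*$. To obtain a count of literally at most $\lfloor C_1m^{d^*/(2r+d^*)}\rfloor$, apply Theorem 2 with $C_1=\mu$ and then rename $C'\mu$ as $C_1$.

## 6. Conclusion

Under the parameter count of [5], the almost optimal rate follows from one gate, Taylor's formula and a union bound. No trade-off between depth and free parameters is involved.

The price is width. Our nets have more connections than those of [5], by a power of $m$ that grows with $d$. The theorems of [5] do not restrict this quantity, and it affects only the constant in (3), but we do not propose these nets for computation. If every nonzero connection is charged separately, which is a different problem, the depth must grow with $r/d^*$ by [14, Theorem 6].

## Appendix A: Proof of Lemma 1

Extend $F$ to $[-2,2]^p$ as $F\circ\pi_1$, which is still $\lambda$-Lipschitz. For $x\in[-2,2]^p$ put $t_i=K(x_i+2)\in[0,4K]$. For $\zeta\in\{0,\dots,4K-1\}^p$ let $x^\zeta$ be the point with coordinates $\zeta_i/K-2$. The four layers are as follows.

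1. Take $K$ copies of each $\sigma(x_i+2)$ and $4K$ copies of $\sigma(1)$. Every $t_i$, and every integer from $0$ to $4K$, is a sum of some of these neurons.
2. Take $\sigma(q-t_i)$ and $\sigma(t_i-q-1)$ for $1\le i\le p$ and integers $0\le q<4K$. These need only the weights $0,\pm1$.
3. For each $\zeta$, take
$$
\chi_\zeta=\sigma\Big(1-\sum_{i=1}^p\big[\sigma(\zeta_i-t_i)+\sigma(t_i-\zeta_i-1)\big]\Big).
$$
4. Take $\sigma(1)$ and, for each integer $l$ with $-K<l\le K$,
$$
u_l=\sigma\Big(1-\sum_{\zeta:\ KF(x^\zeta)<l}\chi_\zeta\Big)\in[0,1].
$$

Set $\langle F\rangle=K^{-1}\sum_lu_l-\sigma(1)$. The entries are as stated. The layers have $(p+4)K$, $8pK$, $(4K)^p$ and $2K+1$ neurons, each at most $(8K)^p$.

Fix $x$ and put $Y=KF(x)\in[-K,K]$. Some cube $\zeta+[0,1]^p$ contains $t$, and for it $\chi_\zeta=1$. Moreover, $\chi_\zeta>0$ implies $\|t-\zeta\|_\infty<2$ and hence $|KF(x^\zeta)-Y|\le2\lambda$.

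If $l\le Y-2\lambda$, every term of the sum defining $u_l$ therefore vanishes, and $u_l=1$. If $l>Y+2\lambda$, the sum contains a term equal to $1$, and $u_l=0$. Counting these integers $l$ gives
$$
K+Y-2\lambda-1\le\sum_lu_l\le K+Y+2\lambda .
$$
Thus $|\langle F\rangle(x)-F(x)|\le(2\lambda+1)/K\le3\lambda/K$. ∎

## Appendix B: Proof of Theorem 1

Here $c$ denotes constants depending only on $r,d^*,c_0,B$. If $\varepsilon>3^{-r}$, the zero net suffices, since $|f^*|\le B$. Otherwise let $N=\lfloor\varepsilon^{-1/r}/3\rfloor\ge1$, so that $2N+1\le\varepsilon^{-1/r}\le6N$.

*The polynomials.* List the monomials in $x$ of degree at most $\jmath$ as $q_1,\dots,q_T$, where $\jmath<T\le(\jmath+1)^d$. Let $F(x,\cdot)$ be the piecewise linear function that takes the values
$$
-\tfrac12q_1(x),\ \tfrac12q_1(x),\ \dots,\ -\tfrac12q_T(x),\ \tfrac12q_T(x)
$$
at $2T$ equally spaced nodes from $-1$ to $1$. Then $F(x,w)$ is bounded by $1/2$, is $\jmath$-Lipschitz in $x$, and is $T$-Lipschitz in $w$. Hence it is $2T$-Lipschitz on $\mathbb I^{d+1}$. Every term $aq_i$ with $|a|\le1/2$ equals $F(\cdot,w)$ for some $w$, so
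$$
P_k(x)=\sum_{i=1}^\mu F(x,w_{ki})\qquad\text{for some }w_{ki}\in[-1,1]. \tag{4}
$$

*The smooth function.* We use local Taylor polynomials as in [11], [14]. For $\xi\in N^{-1}\mathbb Z^{d^*}\cap\mathbb I^{d^*}$ let $\phi_\xi(z)=\prod_k\sigma(1-N|z_k-\xi_k|)$. These functions are nonnegative, sum to $1$ on $\mathbb I^{d^*}$, and vanish unless $\|z-\xi\|_\infty<1/N$. For the $J=\binom{s+d^*}{s}(2N+1)^{d^*}$ pairs $\nu=(\xi,\beta)$ with $|\beta|\le s$, put
$$
\Phi_\nu(z)=\phi_\xi(z)(z-\xi)^\beta,\qquad a_\nu=\partial^\beta g(\xi)/\beta!\in[-B,B].
$$
The Taylor remainder at $\xi$ is at most $c\|z-\xi\|_\infty^r$. Averaging with the weights $\phi_\xi(z)$ gives
$$
\Big|g(z)-\sum_\nu a_\nu\Phi_\nu(z)\Big|\le cN^{-r},\qquad z\in\mathbb I^{d^*}. \tag{5}
$$
Replacing $(z-\xi)^\beta$ by $(\pi_1(z-\xi))^\beta$ leaves $\Phi_\nu$ unchanged and makes all its factors bounded by $1$. So $|\Phi_\nu|\le1$, and $\Phi_\nu$ is $(d^*N+s)$-Lipschitz.

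*The net.* Apply Lemma 1 with $K=6\mu TJ(d^*N+s)N^{s+1}$, and define
$$
\tilde P_k(x)=\sum_{i=1}^\mu\langle F\rangle(x,w_{ki}),\qquad h(x)=\sum_\nu a_\nu\langle\Phi_\nu\rangle\big(\tilde P_1(x),\dots,\tilde P_{d^*}(x)\big).
$$
The inner gates occupy layers 1–4, where $w_{ki}$ enters only through the threshold $w_{ki}+2$. The outer gates occupy layers 5–8 and read the inner ones through the neurons $\sigma(\tilde P_k+2)$. Every nonzero entry of $h$ is therefore one of
$$
1,\quad -1,\quad 2,\quad 1/K,\quad w_{ki}+2,\quad a_\nu/K,\quad -a_\nu .
$$
The positions of these numbers do not depend on $f^*$, because $F$ and the $\Phi_\nu$ do not. Taking them as the free parameters defines $S_\varepsilon$. There are $4+\mu d^*+2J$ of them, which is at most (1), and they are bounded by $\max\{3,B\}$. Since $\mu d^*\le K$ and $J\le K$, the width is at most $(8K)^{d+2}\le(2\mu\jmath/\varepsilon)^{c_1}$.

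*The error.* Write $P=(P_k)_k$ and $\tilde P=(\tilde P_k)_k$. By (4) and Lemma 1,
$$
\|\tilde P(x)-P(x)\|_\infty\le6\mu T/K\le N^{-s-1}\le1 .
$$
Hence $\tilde P(x)\in[-2,2]^{d^*}$, and $z=\pi_1\tilde P(x)$ also lies within $N^{-s-1}$ of $P(x)$. The function $g$ is Hölder continuous with exponent $\tau$ and constant $c$. Lemma 1 and (5) now give
$$
\begin{aligned}
|h(x)-f^*(x)|&\le\Big|h(x)-\sum_\nu a_\nu\Phi_\nu(z)\Big|+\Big|\sum_\nu a_\nu\Phi_\nu(z)-g(z)\Big|+|g(z)-g(P(x))|\\
&\le\frac{3BJ(d^*N+s)}K+cN^{-r}+cN^{-(s+1)\tau}.
\end{aligned}
$$
Since $s+1\ge(s+1)\tau\ge r$, this is at most $cN^{-r}\le c\,6^r\varepsilon$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

The next two lemmas are standard; compare [11] for the first and [3], [4] for the second. They apply to any structure, including the one built in [5].

**Lemma 2.** *Let $S$ have $L$ layers, $n'$ free parameters and width $D_{\max}$. Let $\mathcal R\ge1$ and $A=3D_{\max}\mathcal R$. Then $\mathcal H(S,\mathcal R)$ has a $1/m$-cover in $L^\infty(\mathbb I^d)$ with at most $(mA^{L+2})^{n'}$ elements.*

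*Proof.* By induction, $\|\vec h_\ell(x)\|_\infty\le A^\ell$. Suppose that the entries of two nets in the class differ by at most $\eta$. The largest difference $e_\ell$ between their $\ell$-th layers satisfies $e_0=0$ and
$$
e_\ell\le D_{\max}\mathcal R\,e_{\ell-1}+\eta D_{\max}A^{\ell-1}+\eta .
$$
So $e_\ell\le\eta A^\ell$, and the outputs differ by at most $\eta A^{L+1}$. Take $\eta=A^{-L-1}/m$ and round each free parameter toward zero to a multiple of $\eta$. This leaves at most $2\mathcal R/\eta+1\le mA^{L+2}$ values for each. ∎

Write $\Delta(f)=\mathcal E(f)-\mathcal E(f_\rho)=\mathbb E(f(x)-f_\rho(x))^2$.

**Lemma 3.** *Let $\mathcal G$ be a finite $1/m$-cover of $\mathcal H$ in the uniform norm, let $h\in\mathcal H$, and put $M'=\max\{M,\|h\|_\infty\}$. With probability at least $1-\delta$, every minimizer in (2) satisfies*
$$
\Delta(\pi_Mf_D)\le3\Delta(h)+\frac{128M'^2}m\log\frac{|\mathcal G|+1}\delta+\frac{12M}m .
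$$

*Proof.* For $|f|\le M'$ let
$$
Z=(f(x)-y)^2-(f_\rho(x)-y)^2=(f(x)-f_\rho(x))(f(x)+f_\rho(x)-2y),
$$
and let $\Delta_D(f)$ be its sample mean. Then $\mathbb EZ=\Delta(f)$, $|Z|\le4M'^2$ and $\mathbb EZ^2\le16M'^2\Delta(f)$. Put $\kappa=1/(32M'^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$
\mathbb Ee^{-\kappa Z}\le e^{-\kappa\Delta(f)/2},\qquad\mathbb Ee^{\kappa Z}\le e^{3\kappa\Delta(f)/2}.
$$
Let $u=(\kappa m)^{-1}\log((|\mathcal G|+1)/\delta)$. By independence and Markov's inequality, each of the $|\mathcal G|+1$ inequalities
$$
\tfrac12\Delta(\pi_Mf)\le\Delta_D(\pi_Mf)+u\quad(f\in\mathcal G),\qquad\Delta_D(h)\le\tfrac32\Delta(h)+u
$$
fails with probability at most $e^{-\kappa mu}$. So all of them hold with probability at least $1-\delta$.

On this event, choose $f\in\mathcal G$ within $1/m$ of $f_D$. The squared losses of $\pi_Mf$ and $\pi_Mf_D$ differ by at most $4M/m$. Also $\Delta_D(\pi_Mf_D)\le\Delta_D(f_D)\le\Delta_D(h)$, by $|y_i|\le M$ and (2). Therefore
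$$
\Delta(\pi_Mf_D)\le2\Delta_D(\pi_Mf_D)+2u+\frac{12M}m\le3\Delta(h)+4u+\frac{12M}m .\qquad∎
$$

*Proof of Theorem 2.* Theorem 1 gives $h\in\mathcal H$ with $\|h\|_\infty\le M+c_2$ and $\Delta(h)\le c_2^2n^{-2r/d^*}$. Since $\mu\le n\le C_1m$, the eight-layer structure has at most $Cn$ free parameters and $\log D_{\max}\le C\log(m\jmath)$. Lemma 2 gives a cover with $\log|\mathcal G|\le Cn\log(m\jmath\mathcal R)$. By Lemma 3, with probability at least $1-\delta$,
$$
\Delta(\pi_Mf_D)\le C\Big(n^{-2r/d^*}+\frac nm\log(m\jmath\mathcal R)+\frac1m\log\frac2\delta\Big).
$$
Both $n^{-2r/d^*}$ and $n/m$ are at most $Cm^{-2r/(2r+d^*)}$, which proves (3). ∎

*Proof of Corollary 1.* We have $L\ge8$ and $\mathcal R\ge\max\{3,B\}$. The exponent in the condition on $\mu\jmath$ equals $1/\theta+1/(d^*\tau)\le2\tilde L+1/\tau$. Hence $\log(m\jmath\mathcal R)\le C(1+\gamma)\tilde L\log m$, and the claim follows from (3). ∎
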